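# Relations Between Piecewise Smooth and Abs-Normal Functions: Equivalence and Logarithmic Switching Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions in abs-normal form are usually treated as a special class of piecewise smooth functions. We show that at first order the two classes coincide, and that the nesting of absolute values can be bounded by the dimension alone. Every continuous selection of finitely many $C^1$ functions on an open subset of $\mathbb R^n$ is a finite signed sum of maxima of $n+1$ functions of class $C^1$. It therefore has an abs-normal form of switching depth at most $\lceil\log_2(n+1)\rceil$. No qualification or tameness assumption is needed, and the number $n+1$ is optimal. This extends the theorem of Wang and Sun from piecewise linear to piecewise smooth functions. We also characterize the class by a condition on values and gradients that involves no representation. The results hold for $C^{1,\alpha}$ as well, including $\alpha=1$, while the equivalence fails for $C^d$ with $d\ge2$.

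## 1 Introduction

There are two standard ways to describe a nonsmooth function with kinks. One lists smooth pieces without saying how they are selected. This description arises for solution maps of parametric programs and equilibrium problems. The other gives an evaluation procedure whose only nonsmooth operation is the absolute value. Throughout, $D\subseteq\mathbb R^n$ is open.

**Definition 1.1 (Piecewise Smooth Function, see [19]).** A continuous function $\varphi$ is a *selection* of $\varphi_1,\dots,\varphi_N$ on a set $U$ if $\varphi(x)\in\{\varphi_1(x),\dots,\varphi_N(x)\}$ for all $x\in U$. It belongs to $PC^d(D)$ if, near each point of $D$, it is a selection of finitely many $C^d$ functions.

**Definition 1.2 (Abs-Normal Form, see [7, 8]).** A function $\varphi$ belongs to $C^d_{\rm abs}(D)$ if there are $C^d$ maps $c$ and $c_{\mathcal Z}$ on $D\times\mathbb R^s$ with
$$\varphi(x)=c(x,|z|),\qquad z=c_{\mathcal Z}(x,|z|).\tag{ANF}$$
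Here $|z|$ is taken componentwise, and component $i$ of $c_{\mathcal Z}$ depends only on $x,|z_1|,\dots,|z_{i-1}|$. The *switching depth* is at most $\nu$ if the $z_i$ can be grouped into $\nu$ layers, each depending only on $x$ and on earlier layers.

Hegerhorst-Schultchen, Kirches and Steinbach [10] consider programs
$$\min_x\ f(x)\quad\text{s.t.}\quad p(x)=0,\quad q(x)\ge0\tag{NLP}$$
with smooth $f$ and with $p,q$ in abs-normal form. They match the qualifications and optimality conditions of these programs with those of mathematical programs with complementarity constraints (MPCCs). Both classes are presented there as models of programs with finitely many kinks.

This theory starts from a given representation (ANF), and it raises two questions. Which functions have such a representation? How much nesting in the switching system is needed? We answer both for $d=1$.

### Literature

The abs-normal form is due to Griewank [7], and its optimality theory begins with [9]. Abs-normal functions are piecewise smooth, and they are commonly described as a subclass of $PC^d$; see for instance [12, 21].

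Much is known in the piecewise linear case. Such a function is a max–min combination of its own pieces [4, 18, 19]. Wang and Sun [23] proved that it is a signed sum of maxima of $n+1$ affine functions, and this number is optimal [11, 15]. Their theorem underlies the logarithmic depth bounds for ReLU networks [2, 3], and it bounds the switching depth studied in [8].

For nonlinear pieces, max–min representations are known under independence assumptions on the gradients [4] and for splines on polyhedral partitions [13]. Depth questions for piecewise polynomials are studied in [25]. Lai, Lim and Ren [14] recently disproved the Pierce–Birkhoff conjecture: a continuous piecewise polynomial function need not be a max–min of polynomials. General piecewise smooth functions need not even admit a Whitney stratification [22]. We know of no earlier bound on their switching depth.

### Contributions

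We prove that every selection of finitely many $C^1$ functions on $D$ can be written as
$$\varphi=\sum_{k=1}^m\varepsilon_k\max(g_{k0},\dots,g_{kn}),\qquad \varepsilon_k\in\{-1,1\},\quad g_{kj}\in C^1(D).\tag{1}$$
Theorem 5.1 states the full equivalence, including an intrinsic characterization. It follows that $PC^1$ functions need exactly the same worst-case switching depth as piecewise linear ones. On relatively compact subdomains, every $PC^1$ program is an abs-normal NLP of logarithmic depth. Regular complementarity systems of any size can be replaced by triangular switching systems of that depth.

The main difficulty is to reduce a maximum of $n+2$ smooth functions to shorter maxima. For affine functions, one linear dependence excludes an ordering of the values on all of $\mathbb R^n$, and inclusion–exclusion finishes the proof. Smooth functions can take every ordering in every neighborhood of a point. We therefore deform them in a bounded number of steps, each acting on infinitely many scales at once, and use a different inclusion–exclusion identity in each step.

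### Structure

Section 2 collects elementary estimates. Section 3 gives the intrinsic characterization and a max–min representation. Section 4 reduces the number of arguments of a maximum. Section 5 combines these results, applies them to NLPs and MPCCs, and treats $d\ge2$. Section 6 concludes.

## 2 Moduli, Jets and Coverings

In this section we fix notation and recall tools from Whitney extension theory; see [20, Ch. VI].

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is subadditive, and $\omega(\kappa r)\le\kappa\omega(r)$ for $\kappa\ge1$. Put $\Omega(r)=r\omega(r)$. For $u\in C^1(\mathbb R^n)$ define
$$[u]=\sup_{x\ne y}\frac{|\nabla u(x)-\nabla u(y)|}{\omega(|x-y|)},\qquad |u|_{x,r}=\frac{|u(x)|}{\Omega(r)}+\frac{|\nabla u(x)|}{\omega(r)}.$$
For vector functions we take the maximum over the components. We write $u\in C^{1,\omega}$ if $[u]<\infty$. We say that $u$ is *supported in* $U$ if $u$ and $\nabla u$ vanish outside $U$. Balls are open and Euclidean, and $\kappa B$ denotes the concentric dilate of $B$.

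The symbol $\mathcal C$ stands for either $C^1$ or $C^{1,\alpha}_{\rm loc}$ with a fixed $\alpha\in(0,1]$. In the first case every modulus is called *admissible*, and in the second only the moduli $At^\alpha$. A compactly supported function of class $\mathcal C$ satisfies $[u]\le1$ for some admissible modulus.

**Lemma 2.1.** *The following hold with constants independent of $\omega$.*

1. *$|u|_{x,r}$ is nonincreasing in $r$. If $\kappa\ge1$, $|x-y|\le\kappa r$ and $r'\ge r/\kappa$, then $|u|_{y,r'}\le C_\kappa(|u|_{x,r}+[u])$. If $u$ is supported in a ball of radius $r$, then $|u|_{y,r}\le C[u]$ for all $y$.*
2. *If $\theta\in C^2$ is supported in $B(x,r)$ and $|D^j\theta|\le Ar^{-j}$ for $j\le2$, then $[\theta u]\le CA(|u|_{x,r}+[u])$.*
3. *If $[u_k]\le A$, each $u_k$ is supported in $U_k$, and no point lies in more than $m$ of the countably many sets $U_k$, then $\sum u_k\in C^{1,\omega}$ and $[\sum u_k]\le2mA$.*
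4. *If $u(x)=0$ and $\nabla u(x)=0$, and $\tau$ is smooth on $\mathbb R^n\setminus\{0\}$ and positively homogeneous of degree $0$, then $[\tau(\cdot-x)u]\le C_\tau[u]$.*

*Proof.* Part 1 follows from Taylor's formula. For its last claim, expand at a boundary point of the ball.

For part 2 put $M=|u|_{x,r}+[u]$. On $B(x,2r)$ we have $|u|\le CM\Omega(r)$ and $|\nabla u|\le CM\omega(r)$. At distance $t\le r$, the gradient of $\theta u$ therefore varies by at most $CAM(\omega(t)+t\omega(r)/r)\le CAM\omega(t)$. For $t\ge r$ use $|\nabla(\theta u)|\le CAM\omega(r)$.

In part 3 the bound holds for finite partial sums. Their values and gradients are eventually constant at each point, so equicontinuity gives local convergence in $C^1$.

For part 4, split $\tau$ by a dyadic partition of unity in the radius and apply parts 2 and 3. ∎

**Lemma 2.2 (Whitney Covering).** *Let $\rho:\mathbb R^n\to[0,\infty)$ be $1$-Lipschitz. Choose a maximal set of points $x_k\in\{\rho>0\}$ for which the balls $B(x_k,\rho(x_k)/300)$ are disjoint. Put $r_k=\rho(x_k)/100$ and $B_k=B(x_k,r_k)$. Then the $B_k$ cover $\{\rho>0\}$, and $88r_k\le\rho\le112r_k$ on $12B_k$. Each $12B_k$ meets at most $C(n)$ of the balls $12B_l$. Hence the indices can be divided into $C(n)$ colors such that the balls $12B_k$ of one color are disjoint.*

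*Proof.* If $\rho(y)>0$, maximality gives $k$ with
$$300|y-x_k|<\rho(y)+\rho(x_k)\le2\rho(x_k)+|y-x_k|,$$
so $y\in B_k$. The bounds on $\rho$ follow from the Lipschitz condition. Intersecting dilates thus have comparable radii, and a volume comparison bounds their number. The colors are chosen greedily. ∎

Fix a smooth $\beta:\mathbb R^n\to[0,1]$ that equals $1$ on $B(0,1)$ and has compact support in $B(0,2)$. With every Whitney covering we associate
$$\beta_k=\beta\Big(\frac{\cdot-x_k}{r_k}\Big),\qquad\theta_k=\frac{\beta_k}{\sum_l\beta_l},\qquad\chi_k=\beta\Big(\frac{\cdot-x_k}{2r_k}\Big).$$
The $\theta_k$, extended by zero, form a partition of unity on $\{\rho>0\}$. The derivatives of order $j\le2$ of all these functions are bounded by $Cr_k^{-j}$. Moreover,
$$\sum_k\Omega(r_k)\theta_k\ge112^{-2}\,\Omega(\rho).\tag{2}$$

*Rescaling* a ball $B(x,r)$ to the unit ball means replacing $u$ by $u(x+r\,\cdot)/\Omega(r)$ and $\omega$ by $\omega(r\,\cdot)/\omega(r)$. This preserves $[u]$ and turns $|u|_{x,r}$ into $|u|_{0,1}$. The new modulus satisfies $\omega(1)=1$, and hence $\omega(t)\ge\min(t,1)$.

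## 3 Piecewise Smooth Functions

In this section we characterize selections without reference to their pieces, and then represent them by maxima and minima.

### 3.1 An Intrinsic Characterization

Write $R(x,y)=\varphi(y)-\varphi(x)-\nabla\varphi(x)^T(y-x)$. Two points of differentiability of $\varphi$ are *compatible* if
$$|\nabla\varphi(x)-\nabla\varphi(y)|\le\omega(|x-y|),\qquad|R(x,y)|,\ |R(y,x)|\le\Omega(|x-y|).$$
We use the Whitney–Glaeser theorem [6]. It says that if these inequalities hold up to a constant factor for all pairs in a set $X$, then some function in $C^{1,\omega}(\mathbb R^n)$ has the values and gradients of $\varphi$ on $X$.

**Definition 3.1 (Finiteness Condition).** A continuous function $\varphi:D\to\mathbb R$ satisfies the *finiteness condition* if there is an $N$ with the following property. Each point has an open neighborhood $U$, an admissible modulus, and a dense set $E\subseteq U$ of points of differentiability, such that any $N+1$ points of $E$ include a compatible pair.

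**Theorem 3.2.** *For continuous $\varphi:D\to\mathbb R$ the following are equivalent.*

1. *The finiteness condition holds.*
2. *There is an $N$ such that, near each point, $\varphi$ is a selection of $N$ functions of class $\mathcal C$.*
3. *$\varphi$ is a selection of finitely many functions in $\mathcal C(D)$.*

*If 2 holds, then $C(n)N$ functions suffice in 3.*

*Proof.* *1 ⇒ 2.* We use the height argument of Mirsky [16] twice. For a coordinate $l$, define $x\prec y$ on $E$ by
$$\partial_l\varphi(y)-\partial_l\varphi(x)>\omega(|x-y|).$$
This is a strict partial order because $\omega$ is subadditive. Its chains have at most $N$ elements. Classify points by the length of the longest chain ending there, for each $l$. This divides $E$ into at most $N^n$ classes, on each of which
$$|\nabla\varphi(x)-\nabla\varphi(y)|\le\sqrt n\,\omega(|x-y|).$$

Within one class write $x\to y$ if $R(x,y)>K\Omega(|x-y|)$, where $K=(1+\sqrt n)N^2$. Suppose that $x_0\to\dots\to x_N$. For $a<b$ put $t=\max_{a\le k<b}|x_{k+1}-x_k|$. Then
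$$\begin{aligned}R(x_a,x_b)&=\sum_{k=a}^{b-1}R(x_k,x_{k+1})+\sum_{k=a}^{b-1}(\nabla\varphi(x_k)-\nabla\varphi(x_a))^T(x_{k+1}-x_k)\\&>K\Omega(t)-\sqrt nN^2\Omega(t)=N^2\Omega(t)\ge\Omega(|x_a-x_b|).\end{aligned}$$
These $N+1$ points are distinct and pairwise incompatible, a contradiction.

The length of the longest walk ending at a point therefore divides the class into at most $N$ parts that contain no arrows. On each part $R(x,y)\le K\Omega(|x-y|)$. The identity
$$R(x,y)+R(y,x)=(\nabla\varphi(y)-\nabla\varphi(x))^T(y-x)$$
gives the lower bound $R(x,y)\ge-(K+\sqrt n)\Omega(|x-y|)$. Apply the Whitney–Glaeser theorem to each part. Then $\varphi$ is a selection of $N^{n+1}$ functions on $E$, and by continuity on $U$.

*2 ⇒ 3.* For $x\in D$, let $\rho(x)$ be the supremum of the radii $r\le1$ such that $B(x,r)\subseteq D$ and $\varphi$ is a selection of $N$ functions in $\mathcal C(B(x,r))$. Put $\rho=0$ outside $D$. This function is $1$-Lipschitz and positive on $D$. Take a Whitney covering, with selection functions $\varphi_{k1},\dots,\varphi_{kN}$ on $12B_k$. For each color and each $j$, sum $\beta_k\varphi_{kj}$ over the indices $k$ of that color. These locally finite sums are the required functions.

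*3 ⇒ 1.* Let $U$ be a ball with closure in $D$, and let $\omega$ be an admissible modulus for all $\nabla\varphi_i$ on $U$. The interiors of the closed sets $\{\varphi=\varphi_i\}$ have dense union in $U$. Two points in the same interior are compatible. ∎

### 3.2 Max–Min Representation

The next lemma is a nonlinear version of the two-point property behind the piecewise linear max–min theorem [18].

**Lemma 3.3.** *Let $\varphi$ be a selection of $\varphi_1,\dots,\varphi_N$ on a ball $U$ on which all $\nabla\varphi_i$ have modulus $\omega$. For all $x,y\in U$ there is an index $i$ with*
$$\varphi_i(x)\ge\varphi(x),\qquad\varphi_i(y)\le\varphi(y)+N\Omega(|x-y|).$$

*Proof.* Let $r=|x-y|>0$ and $\epsilon=\omega(r)$. Restrict all functions to the segment, parametrized by $t\in[0,r]$. Subtract a common affine function so that $\varphi(0)=\varphi(r)=0$. Any two difference quotients of one $\varphi_i$ differ by at most $\epsilon$.

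Starting from $t_0=r$, suppose that $t_k>0$ satisfies $\varphi(t_k)/t_k\le k\epsilon$. Choose $i$ such that $\varphi_i=\varphi$ along a sequence increasing strictly to $t_k$, and hence also at $t_k$.

If $\varphi_i(0)\ge0$, the difference quotient of $\varphi_i$ on $[0,t_k]$ is at most $k\epsilon$. Therefore
$$\varphi_i(r)\le k\epsilon t_k+(k+1)\epsilon(r-t_k)\le(k+1)\epsilon r,$$
and we stop.

If $\varphi_i(0)<0$, let $t_{k+1}\in(0,t_k)$ be the first point where $\varphi_i=\varphi$. The function $\varphi_i(t)/t$ is the sum of a difference quotient and the increasing function $\varphi_i(0)/t$. Hence $\varphi(t_{k+1})/t_{k+1}\le(k+1)\epsilon$, and we continue. The index $i$ cannot be chosen again, so the process stops with $k\le N-1$. ∎

We absorb the error term in a smooth penalty. Distance penalties were used in a related way in [17] to obtain difference-of-convex decompositions.

**Theorem 3.4 (Max–Min Representation).** *Let $\varphi$ be a selection of $\varphi_1,\dots,\varphi_N\in\mathcal C(D)$. There are a family $\mathcal I$ of nonempty subsets of $\{1,\dots,N\}$ and functions $h_I\in\mathcal C(D)$ with*
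$$\varphi=\max_{I\in\mathcal I}\ \min_{i\in I}\ (\varphi_i-h_I).$$

*Proof.* Let $E_I$ be the set of points $x$ with $\{i:\varphi_i(x)\ge\varphi(x)\}=I$, and let $\mathcal I=\{I:E_I\ne\emptyset\}$. These sets cover $D$, and $m_I=\min_{i\in I}\varphi_i$ equals $\varphi$ on $E_I$. It suffices to find $h_I$ with $h_I\ge m_I-\varphi$ on $D$ and $h_I=0$ on $E_I$.

Both conditions are preserved by partitions of unity. We may therefore work on a ball $U$ with closure in $D$, using an admissible modulus for the gradients. If $E_I\cap U$ is empty, take a large constant. Otherwise put $\rho=\operatorname{dist}(\cdot,E_I\cap U)$. Lemma 3.3 gives $m_I-\varphi\le N\Omega(\rho)$ on $U$. By (2) and Lemma 2.1, the function $112^2N\sum_k\Omega(r_k)\theta_k$ lies in $C^{1,\omega}$ and has both properties. ∎

## 4 Maxima of Smooth Functions

In this section we reduce a maximum of $n+2$ functions to shorter maxima. New functions must be introduced, even in one variable.

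**Example 4.1.** Let $g_j(x)=e^{-1/x^2}\sin(1/x+2\pi j/3)$ for $j=0,1,2$, with $g_j(0)=0$. In every neighborhood of $0$, each pair of these functions crosses transversally both above and below the third. Their maximum has a kink only at crossings of the first kind. It is therefore not a linear combination of the $g_j$ and their pairwise maxima near $0$.

### 4.1 Moves

Put $\mathcal N=\{0,\dots,n+1\}$. A *configuration* is a map $g=(g_j)_{j\in\mathcal N}$. A *weight* is a vector $\lambda\in\mathbb R^{\mathcal N}$ with $\sum_j\lambda_j=0$. We write $\|\lambda\|=\max_j|\lambda_j|$ and $P(\lambda)=\{j:\lambda_j>0\}$.

**Definition 4.2 (Move).** A nonempty proper subset $P\subset\mathcal N$ is *blocked* at $v\in\mathbb R^{\mathcal N}$ if $\min_{j\in P}v_j\le\max_{j\notin P}v_j$. A pair of configurations $(g,g')$ is a *$P$-move* if $P$ is blocked at both $g(y)$ and $g'(y)$ whenever $g(y)\ne g'(y)$. A *move* is a $P$-move for some $P$.

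Comparing weighted averages shows that, for a weight $\lambda\ne0$,
$$\lambda\cdot v\le0\quad\Longrightarrow\quad P(\lambda)\text{ is blocked at }v.\tag{3}$$

The next lemma uses the inclusion–exclusion identity from the affine case [11, 23]. Let $H$ be any real function, or $H=-\infty$. For nonempty $S\subseteq\mathcal N$ put $M_S(g)=\max(H,\max_{j\in S}g_j)$.

**Lemma 4.3.** *If $(g,g')$ is a $P$-move, then*
$$M_{\mathcal N}(g)-M_{\mathcal N}(g')=\sum_{\emptyset\ne T\subseteq P}(-1)^{|T|}\big(M_{\mathcal N\setminus T}(g')-M_{\mathcal N\setminus T}(g)\big).$$

*Proof.* Consider $W(g)=\sum_{T\subseteq P}(-1)^{|T|}M_{\mathcal N\setminus T}(g)$. Where $P$ is blocked, there are $b\in P$ and $a\notin P$ with $g_b\le g_a$. For $b\notin T$, the terms for $T$ and $T\cup\{b\}$ then cancel, so $W(g)=0$ there. Hence $W(g)=W(g')$ everywhere. ∎

Two configurations $g,g'\in C^{1,\omega}$ are *$L$-linked in $U$* if they are joined by a chain of at most $L$ moves such that, for every member $\tilde g$ of the chain, $\tilde g-g$ is supported in $U$ and $[\tilde g-g]\le L$. Reversing a chain at most doubles $L$, and concatenation adds the constants.

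**Lemma 4.4 (Parallel Moves).** *Let $U_k$ be disjoint balls. If $g$ and $g+u_k$ are $L$-linked in $U_k$ for every $k$, then $g$ and $g+\sum_ku_k$ are $2^{n+2}L$-linked in $\bigcup_kU_k$.*

*Proof.* A trivial move is a $P$-move for every $P$. By inserting trivial moves, we can make all chains run through the sets $P$ in the same cyclic order, with common length at most $2^{n+2}L$. Perform corresponding moves simultaneously. Each combined step is a move because the balls are disjoint. Lemma 2.1(3) gives the regularity and the bound. ∎

### 4.2 General Position

Here $B$ is the unit ball and $\omega(1)=1$. We show that one component of a configuration can be changed by moves when the other $n+1$ components are in general position.

**Definition 4.5 (Singular Point).** Let $F$ be a $C^1$ map from an open subset of $\mathbb R^n$ to $\mathbb R^n$, and let $0<\eta<1$. A point $y$ is *$\eta$-singular* for $F$ if the smallest singular value of $DF(y)$ is less than $\eta$ and
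$$F(y)\in DF(y)(\eta B)+\eta^2B.\tag{4}$$

The next lemma is a quantitative Sard estimate in the spirit of Yomdin [24]. It is essential below that it requires no bound on $DF$.

**Lemma 4.6.** *Let $F\in C^2(3B,\mathbb R^n)$ with $\|D^2F\|\le\Gamma$. The set of $v\in\overline B$ for which $F+v$ has an $\eta$-singular point in $2\overline B$ has volume at most $C(n,\Gamma)\eta$.*

*Proof.* After orthogonal changes in domain and range, $DF(0)=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_j\ge0$. Put
$$w_j=\min\big(1,\eta(1+\sigma_j)\big)\ge\eta.$$
If $y\in2\overline B$ is $\eta$-singular for $F+v$, then (4) gives $|F_j(0)+\sigma_jy_j|\le C+\sigma_j\eta$. Together with $|y_j|\le2$, this confines $y_j$ to a fixed interval of length at most
$$C\big(\eta+(1+\sigma_j)^{-1}\big)\le C\eta/w_j.$$
Thus at most $C\prod_jw_j^{-1}$ cubes of a grid of side $\eta$ contain a point that is singular for some $v\in\overline B$.

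Fix such a cube and such a point $y_*$ in it. By (4) and Taylor's formula, every $v$ with a singular point in this cube satisfies
$$v\in-F(y_*)+DF(y_*)(C\eta B)+C\eta^2B.$$
Row $j$ of $DF(y_*)$ has norm at most $\sigma_j+C$, and $|v|\le1$. Hence $v_j$ lies in an interval of length $Cw_j$.

There is also a unit vector $b$ with $|DF(y_*)^Tb|<\eta$, so $b\cdot v$ lies in an interval of length $C\eta^2$. Choose $l$ with $|b_l|\ge n^{-1/2}$ and integrate first in $v_l$. The volume belonging to the cube is at most
$$C\eta^2\prod_{j\ne l}w_j\le C\eta\prod_jw_j.$$
Summing over the cubes proves the claim. ∎

For a configuration $g$ write $F_g=(g_1-g_0,\dots,g_n-g_0)$. This map does not involve $g_{n+1}$.

**Lemma 4.7 (Changing One Component).** *Let $g\in C^{1,\omega}$ be a configuration with the following properties.*

- *$F_g$ is $C^2$ on $3B$ with $\|D^2F_g\|\le\Gamma$, and it has no $\eta$-singular point in $2\overline B$.*
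- *For some weight $\lambda$ with $\lambda_{n+1}=1$, the function $\psi=\lambda\cdot g$ satisfies $|\psi|_{0,1}+[\psi]\le\Gamma$.*

*Let $u$ be supported in $2B$ with $[u]\le\Gamma$. Then $g$ and $g+ue_{n+1}$ are $L$-linked in $3B$, where $L=L(n,\Gamma,\eta)$.*

*Proof.* In this proof, "bounded" means bounded in terms of $n,\Gamma,\eta$. Write $F=F_g$. We change only $g_{n+1}$, which amounts to changing $\psi$ by the same function. By (3), each of the following is a move, for any fixed $b\in\mathbb R^n$:

- **(A)** a change of $\psi$ confined to $\{b\cdot F<0\}$;
- **(B)** a change confined to points where the old and the new $\psi$ are both $\ge b\cdot F$, or confined to points where both are $\le b\cdot F$.

Fix $\delta>0$ with $\delta\le\min(\eta,1/10)$, $\Gamma\delta^2<\eta^2$ and $10\Gamma\delta/\eta\le1/(4\sqrt n)$. A partition of unity splits $u$ into boundedly many terms of bounded seminorm, each supported in a ball $B(y,\delta)$ with $y\in2\overline B$. We add these terms one at a time, and $|\psi|_{0,1}+[\psi]$ stays bounded. So assume that $u$ is supported in $B(y,\delta)$.

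*Case 1: (4) fails at $y$.* Separation gives a unit vector $b$ with
$$b\cdot F(y)\le-\eta|DF(y)^Tb|-\eta^2.$$
Then $b\cdot F<0$ on $B(y,\delta)$, and one move (A) suffices.

In the remaining cases (4) holds, so $\|DF(y)^{-1}\|\le1/\eta$. On $B(y,10\delta)$ the map $G=DF(y)^{-1}F$ has bounded second derivatives and satisfies
$$\|DG-I\|\le\frac1{4\sqrt n}.\tag{5}$$

*Case 2: $|G(y)|\ge2\delta$.* By (5), $G(y)\cdot G>0$ on $B(y,\delta)$. Again one move (A) suffices.

*Case 3: $|G(y)|<2\delta$.* The map $x\mapsto x-G(x)$ is a contraction of $\overline B(y,4\delta)$ into itself, so $G$ has a zero $y_0$ there. Put $V_j=B(y_0,j\delta)$. Then $B(y,\delta)\subseteq V_5\subseteq B(y,10\delta)$.

First let $w$ be supported in $V_5$, with bounded seminorm and with zero value and gradient at $y_0$. We claim that $w$ can be added to $\psi$ in $2n$ moves. Take a smooth partition of unity $\tau_{l,\pm}$, homogeneous of degree $0$, subordinate to the cones $\{\xi:\pm\xi_l>|\xi|/(2\sqrt n)\}$. The functions $\tau_{l,\pm}(\cdot-y_0)w$ have bounded seminorm by Lemma 2.1(4). Where such a function is nonzero, (5) gives $\pm G_l>0$. Adding it is therefore a move (A).

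Next we link $\psi$, inside $V_5$, to a function that vanishes near $y_0$. Put
$$a=\psi(y_0),\qquad\ell=\nabla\psi(y_0)^TDG(y_0)^{-1}G.$$
The function $\ell$ has the form $b\cdot F$ and has bounded $C^2$ norm on $V_5$. Choose smooth $\zeta_j$ with values in $[0,1]$ and bounded $C^2$ norm, equal to $1$ on $V_j$ and supported in $V_{j+1}$. For $a\ge0$ define
$$\psi_1=\psi+\zeta_4(a+\ell-\psi),\qquad\psi_2=\psi_1+\zeta_3\sup_{V_5}|\ell|,\qquad\psi_3=(1-\zeta_2)\psi_2.$$
The first change has zero value and gradient at $y_0$, so it takes $2n$ moves. The second is a move (B), since $\psi_2\ge\psi_1\ge\ell$ on $V_4$. The third is a move (B) with $b=0$, since $\psi_2,\psi_3\ge0$ on $V_3$. For $a<0$, subtract the term with $\zeta_3$ and reverse the inequalities. All seminorms are bounded by Lemma 2.1.

Apply the same construction to $\psi+u$. The two resulting functions vanish near $y_0$ and agree outside $V_5$. Another $2n$ moves join them. ∎

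### 4.3 Linking Arbitrary Configurations

We now remove the general position assumption. The proof combines induction over a finite set of labels with a stopping-scale decomposition, a scheme used by Fefferman [5] for Whitney's extension problem. Our labels record which subfamilies of $g$ have affinely independent first-order jets.

**Theorem 4.8 (Linking).** *There is an $L=L(n)$ with the following property. For every modulus and every ball $B$, any two configurations with $[g],[g']\le1$ and with $g'-g$ supported in $B$ are $L$-linked in $3B$.*

*Proof.* Call $J\subseteq\mathcal N$ *$K$-independent for $g$ on $B(x,r)$* if
$$|\lambda\cdot g|_{x,r}\ge K\|\lambda\|\quad\text{for all weights }\lambda\text{ supported in }J.$$
Let $\mathcal J$ be a family of subsets of $\mathcal N$ that contains all singletons and is closed under taking subsets. We prove the following statement by downward induction on $|\mathcal J|$.

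> $S(\mathcal J)$: There are $K,L\ge1$, depending only on $n$ and $\mathcal J$, such that the conclusion holds whenever every member of $\mathcal J$ is $K$-independent for $g$ on $B$.

For the smallest family the hypothesis is automatic, and we obtain the theorem. By rescaling, $B$ is the unit ball and $\omega(1)=1$. The letter $C$ denotes constants depending only on $n$. Note that $|g'-g|_{0,1}\le C$.

**Start of the induction.** Suppose that $\mathcal N\in\mathcal J$. The $n+2$ vectors $\nabla g_j(0)$ are affinely dependent, so some weight with $\|\lambda\|=1$ satisfies $\nabla(\lambda\cdot g)(0)=0$. After a change of sign, independence gives $\lambda\cdot g(0)\le-K$. For large $K$, both $\lambda\cdot g$ and $\lambda\cdot g'$ are negative on $B$. By (3), $(g,g')$ is a move.

**Induction step.** Let $J$ be a minimal set outside $\mathcal J$, and let $K_1,L_1$ be the constants of $S(\mathcal J\cup\{J\})$. We choose $K_2,K_3,K$ in this order, each a sufficiently large multiple of its predecessor.

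If $J$ is $K_1$-independent for $g$ on $B$, the induction hypothesis applies. Otherwise there is a weight $\lambda^0$ supported in $J$ with
$$\|\lambda^0\|=1,\qquad|\lambda^0\cdot g|_{0,1}<K_1.$$
After relabeling and a change of sign, $\lambda^0_{n+1}=1$. Put $P=P(\lambda^0)$. We will link $g$ and $g'$ to two configurations that differ by a single $P$-move.

**Step 1: approximate dependences have the same signs.** Let $\lambda$ be a weight supported in $J$ with $\|\lambda\|=1$. Suppose that $|\lambda\cdot g|_{y,1}\le K_3$ or $|\lambda\cdot g'|_{y,1}\le K_3$ for some $y\in2B$. We claim that, after a change of sign,
$$\lambda_{n+1}\ge\tfrac12,\qquad P(\lambda)=P.\tag{6}$$

By Lemma 2.1(1) and the choice of $K$, both $|\lambda\cdot g|_{0,1}$ and $|\lambda^0\cdot g|_{0,1}$ are less than $K/4$. Assume $\lambda_{n+1}\ge0$. The weight $\mu=\lambda-\lambda_{n+1}\lambda^0$ is supported in $J\setminus\{n+1\}\in\mathcal J$, so
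$$K\|\mu\|\le|\mu\cdot g|_{0,1}<K/2.$$
Since $1\le\lambda_{n+1}+\|\mu\|$, we get $\lambda_{n+1}\ge1/2$.

Every convex combination $\bar\lambda$ of $\lambda$ and $\lambda^0$ now satisfies $\|\bar\lambda\|\ge1/2$ and $|\bar\lambda\cdot g|_{0,1}<K/4$. It cannot be supported in a proper subset of $J$. Thus no entry indexed by $J$ vanishes along the segment, which proves (6).

**Step 2: the stopping scale.** Let $\rho(y)$ be the minimum of $\frac1{10}\min(1,\max(0,3-|y|))$ and
$$\inf\{t+|x-y|:\ J\text{ is not }K_2\text{-independent for }g\text{ on }B(x,t)\}.$$
This function is $1$-Lipschitz and vanishes outside $3B$. It has two properties.

- **(i)** If $0<t<\rho(y)$, then $J$ is $K_2$-independent for $g$ on $B(y,t)$.
- **(ii)** If $y\in2B$ and $\rho(y)<t\le1$, there is a weight $\lambda$ supported in $J$ with $\|\lambda\|=1$, $|\lambda\cdot g|_{y,t}\le K_3$, and (6).

Property (i) follows from the definition. For (ii) with $t>1/10$, take $\lambda^0$ and use Lemma 2.1(1). If $t\le1/10$, the infimum is less than $t$. Hence some normalized weight supported in $J$ has $|\lambda\cdot g|_{x,t'}<K_2$ with $t'+|x-y|<t$. Then $|\lambda\cdot g|_{x,t}<K_2$, and Lemma 2.1(1) gives $|\lambda\cdot g|_{y,t}\le K_3$. Step 1 applies because $t\le1$.

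Define $\rho'$ from $g'$ in the same way. It satisfies (i) and (ii) with $g'$ in place of $g$, and with the same set $P$. Only points $x$ with $|x-y|<1/10$ affect these functions at $y$. Thus $\rho=\rho'$ on $\{|y|\ge1.1\}$.

We choose Whitney coverings for $\rho$ and $\rho'$ together. First choose a maximal set of centers in $\{|y|\ge1.1\}$, and then complete it separately for the two functions. All additional centers lie in $1.1B$, and all radii are at most $10^{-3}$. Steps 3–5 are described for $g$ and are carried out for $g'$ as well.

**Step 3: a configuration in general position.** Let $T_kg$ be the affine Taylor polynomial of $g$ at $x_k$. For vectors $v_k\in\overline B\subset\mathbb R^n$ put
$$u_k=\theta_k(T_kg-g)+\Omega(r_k)\chi_k\,(0,v_k,0),\qquad\hat g=g+\sum_ku_k.$$
Each $u_k$ is supported in $4B_k$. By Lemma 2.1,
$$[u_k]\le C,\qquad|\hat g-g|\le C\Omega(\rho).\tag{7}$$
On $\{\rho>0\}$ we have
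$$\hat g=\sum_l\theta_lT_lg+\sum_l\Omega(r_l)\chi_l\,(0,v_l,0),$$
which is smooth. Neighboring balls satisfy $|T_lg-T_kg|_{x_k,r_k}\le C$. Subtracting $T_kg$ before differentiating therefore gives $\|D^2\hat g\|\le C\omega(r_k)/r_k$ on $3B_k$.

Let $F_k$ be the map $F_{\hat g}$ after rescaling $B_k$ to the unit ball. Then $\|D^2F_k\|\le C$ on $3B$ for every choice of the $v_l$. On $2\overline B$, the vector $v_k$ enters $F_k$ as an additive constant.

Choose the $v_k$ independently and uniformly, using the same variable for a ball common to both coverings. Consider the event that $F_k$ has an $\eta$-singular point in $2\overline B$. Conditioning on the other variables and applying Lemma 4.6 bounds its probability by $C\eta$. Counting both coverings, each event shares variables with at most $\Delta=\Delta(n)$ others.

The Lovász local lemma [1, Ch. 5] says that finitely many such events can be avoided simultaneously if each has probability at most $1/(e(\Delta+1))$. This holds for a suitable $\eta=\eta(n)$. The events are open subsets of a compact product of closed balls, so all of them can be avoided. We fix such a choice of the $v_k$.

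**Step 4: linking $g$ to $\hat g$.** Add the $u_k$ one color at a time. Let $\tilde g$ be the current configuration, and let $k$ have the next color. By (7) and Lemmas 2.1 and 2.2, there is a $C_1=C_1(n)\ge1$ with
$$[\tilde g],\ [\tilde g+u_k]\le C_1,\qquad|\tilde g-g|_{x_k,4r_k}\le C_1.$$
By (i), the set $J$ is $(K_2-C)$-independent for $\tilde g$ on $4B_k$. For weights supported in a member of $\mathcal J$, Lemma 2.1(1) gives
$$K\|\lambda\|\le|\lambda\cdot g|_{0,1}\le C\big(|\lambda\cdot g|_{x_k,4r_k}+\|\lambda\|\big).$$
The same holds for $g'$ with $K-C$ on the left. For large $K_2$ and $K$, all members of $\mathcal J\cup\{J\}$ are thus $C_1K_1$-independent for $\tilde g$ on $4B_k$.

Apply $S(\mathcal J\cup\{J\})$ with the modulus $C_1\omega$. It shows that $\tilde g$ and $\tilde g+u_k$ are $C_1L_1$-linked in $12B_k$, with respect to $\omega$. Lemma 4.4, applied once for each color, shows that $g$ and $\hat g$ are $CL_1$-linked in $3B$.

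**Step 5: lowering the last component.** For a sufficiently large multiple $\Lambda$ of $K_3$, put
$$g^*=\hat g-\Lambda\sum_{k:\,x_k\in2B}\Omega(r_k)\theta_k\,e_{n+1}.$$
We again add the terms one color at a time. The maps $F_k$ do not change.

For $x_k\in2B$, take the weight from (ii) with $y=x_k$ and $t=2\rho(x_k)$, and divide it by its last entry. The resulting weight $\lambda$ has $\lambda_{n+1}=1$ and $\|\lambda\|\le2$. Each configuration $\tilde g$ obtained after adding some of the colors satisfies
$$|\lambda\cdot\tilde g|_{x_k,r_k}+[\lambda\cdot\tilde g]\le C(K_3+\Lambda).$$
By Step 3, Lemma 4.7 applies after rescaling $B_k$, with constants independent of $k$. Together with Lemma 4.4, it links $\hat g$ to $g^*$ in $3B$, with a constant depending only on $n$ and $K_3$.

We claim that $P$ is blocked at $g^*(y)$ for every $y\in1.5B$. If $\rho(y)>0$, take $\lambda$ from (ii) with $t=2\rho(y)$. Every index with $\theta_k(y)\ne0$ has $x_k\in2B$. Hence (2), (6) and (7) give
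$$\lambda\cdot g^*(y)\le\Big(4K_3+C-\frac{\Lambda}{2\cdot112^2}\Big)\Omega(\rho(y))\le0.$$
If $\rho(y)=0$, then $g^*(y)=g(y)$. Let $t\downarrow0$ in (ii) and take a limit point $\lambda$ of the weights. Then $\lambda\cdot g(y)=0$ and $|\lambda\cdot g|_{y,1}\le K_3$, so Step 1 applies to $\lambda$. In both cases (3) and (6) prove the claim.

**Step 6: joining the two chains.** The same construction links $g'$ to a configuration $g'^*$ for which $P$ is blocked on $1.5B$. Outside $1.5B$, the two constructions use the same functions, balls, Taylor polynomials, vectors $v_k$ and constant $\Lambda$. Thus $g^*=g'^*$ there, and $(g^*,g'^*)$ is a $P$-move. Concatenating the chains proves $S(\mathcal J)$. ∎

### 4.4 Reduction of Maxima

**Theorem 4.9 (Maxima of $n+1$ Functions).** *The maximum of $N$ functions in $\mathcal C(D)$ is a signed sum of at most $m(n,N)$ maxima of $n+1$ functions in $\mathcal C(D)$.*

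*Proof.* For $N\le n+1$, repeat arguments. For $N\ge n+2$, let $g$ consist of $n+2$ of the functions, and let $H$ be the maximum of the others, or $-\infty$ if there are none. We join $g$ to
$$g^\circ=(g_1,g_1,g_2,\dots,g_{n+1})$$
by a number of moves that depends only on $n$.

Take a Whitney covering for $\rho=\min(1,\operatorname{dist}(\cdot,\mathbb R^n\setminus D))$. Then $g^\circ-g=\sum_ku_k$, where $u_k=\theta_k(g_1-g_0)e_0$. Add these terms one color at a time, and let $\tilde g$ be the current configuration.

For an index $k$ of the next color, let $\zeta$ be a smooth cutoff that equals $1$ on $6B_k$ and has compact support in $12B_k$. Choose an admissible modulus, depending on $k$, with $[\zeta\tilde g],[\zeta\tilde g+u_k]\le1$. Theorem 4.8 on $2B_k$ gives a chain of at most $L(n)$ moves, with all changes supported in $6B_k$. The same changes join $\tilde g$ to $\tilde g+u_k$.

Run the chains of one color simultaneously, as in Lemma 4.4. Their lengths do not depend on the moduli. All sums are locally finite in $D$, so all resulting configurations are of class $\mathcal C$.

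The maximum $M_{\mathcal N}(g^\circ)$ has a repeated argument. By Lemma 4.3, $M_{\mathcal N}(g)$ is therefore a signed sum of at most $C(n)$ maxima of at most $N-1$ functions in $\mathcal C(D)$. Induction on $N$ completes the proof. ∎

## 5 Relations of the Function Classes

In this section we assemble the equivalence, apply it to optimization problems, and show that it does not extend to second order.

### 5.1 First Order Equivalence

**Theorem 5.1 (Equivalence of Piecewise Smooth and Abs-Normal Functions).** *Let $\mathcal C$ be $C^1$ or $C^{1,\alpha}_{\rm loc}$ with $0<\alpha\le1$. For continuous $\varphi:D\to\mathbb R$ the following are equivalent.*

- *(a) $\varphi$ satisfies the finiteness condition.*
- *(b) There is an $N$ such that, near each point, $\varphi$ is a selection of $N$ functions of class $\mathcal C$.*
- *(c) $\varphi$ is a finite max–min of functions in $\mathcal C(D)$.*
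- *(d) $\varphi$ has a representation (1) with $g_{kj}\in\mathcal C(D)$.*
- *(e) $\varphi$ has an abs-normal form of class $\mathcal C$ with switching depth at most $\lceil\log_2(n+1)\rceil$, in which $|z|$ enters linearly with constant coefficients.*
- *(f) $\varphi$ has an abs-normal form of class $\mathcal C$.*

*Under (b), the numbers of summands and of switching variables can be bounded in terms of $n$ and $N$. The number $n+1$ in (1) cannot be lowered.*

*Proof.* Theorem 3.2 gives (a) ⇔ (b). Together with Theorem 3.4 it gives (b) ⇒ (c).

Under (c), distributivity yields $\varphi=\min_iA_i$, where each $A_i$ is a finite maximum of functions in $\mathcal C(D)$. We have
$$\min_iA_i=\sum_{T\ne\emptyset}(-1)^{|T|+1}\max_{i\in T}A_i,$$
so Theorem 4.9 gives (d). The number of functions at each stage is bounded in terms of $n$ and $N$.

For (d) ⇒ (e), evaluate each maximum in a balanced binary tree using $\max(a,b)=(a+b+|a-b|)/2$. The implication (e) ⇒ (f) is trivial.

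Under (f), let $\sigma\in\{-1,1\}^s$ and $\Sigma=\operatorname{diag}(\sigma)$. Forward substitution in $z=c_{\mathcal Z}(x,\Sigma z)$ defines $z^\sigma\in\mathcal C(D)$. The function $\varphi$ is a selection of the $2^s$ functions
$$\varphi_\sigma(x)=c(x,\Sigma z^\sigma(x)),\tag{8}$$
which proves (b).

Finally, suppose that $\max(0,x_1,\dots,x_n)$ were a signed sum of maxima of at most $n$ functions of class $C^1$ near $0$. Taking directional derivatives at $0$ would express it as a signed sum of maxima of at most $n$ linear functions. No such expression exists, even with affine functions [11]. ∎

Let $\nu(n)$ be the least switching depth of an abs-normal form of $\max(0,x_1,\dots,x_n)$ with affine $c$ and $c_{\mathcal Z}$.

**Corollary 5.2 (Optimal Depth).** *The least switching depth that suffices for all functions in Theorem 5.1 in dimension $n$ is exactly $\nu(n)$.*

*Proof.* For the upper bound, use (1) and
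$$\max(g_0,\dots,g_n)=g_0+\max(0,g_1-g_0,\dots,g_n-g_0).$$
Conversely, take any $C^1$ abs-normal form of $\max(0,x_1,\dots,x_n)$ and differentiate it directionally at $0$. Each $|z_i|$ becomes $|dz_i|$ or $\pm dz_i$. Substituting the latter expressions recursively gives an affine form of the same function, with no more layers. ∎

Every depth bound for piecewise linear functions, such as the improvement in [3], thus carries over to piecewise smooth functions.

### 5.2 Consequences for NLPs and MPCCs

**Corollary 5.3 (Piecewise Smooth Programs).** *Let $f\in C^1(D)$ and $p,q\in PC^1(D)$. On every open set with compact closure in $D$, problem (NLP) is an abs-normal NLP in the sense of [10], with $d=1$ and switching depth at most $\lceil\log_2(n+1)\rceil$. It has a counterpart MPCC with homeomorphic feasible set, whose constraint functions are affine in the complementarity variables.*

*Proof.* By compactness, each component of $p$ and $q$ satisfies Theorem 5.1(b) on the smaller set. Stack the forms from (e). The counterpart MPCC is obtained by substituting $|z|=u+v$ and $z=u-v$ with $0\le u\perp v\ge0$. The homeomorphism is $x\mapsto(x,\max(z(x),0),\max(-z(x),0))$. ∎

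A $PC^1$ objective can be moved into the constraints by an extra variable. This variable enters linearly and does not increase the depth.

In the other direction, regular complementarity systems can be made triangular.

**Corollary 5.4 (Elimination of Complementarity).** *Let $\Phi\in C^1(D\times\mathbb R^m,\mathbb R^m)$, and let $y:D\to\mathbb R^m$ be a continuous solution of*
$$0\le y(x)\perp\Phi(x,y(x))\ge0.$$
*Suppose that all principal minors of $\partial_y\Phi(x,y(x))$ are nonzero for all $x\in D$. Then $y$ has a $C^1$ abs-normal form on $D$ with switching depth at most $\lceil\log_2(n+1)\rceil$, regardless of $m$.*

*Proof.* Fix $x_0$. For $x$ near $x_0$, continuity implies that $y(x)$ solves one of the branch systems
$$\Phi_i=0\ \ (i\in I),\qquad y_i=0\ \ (i\notin I)$$
that hold at $(x_0,y(x_0))$. Each of these has a locally unique $C^1$ solution by the implicit function theorem. Thus every component of $y$ satisfies Theorem 5.1(b) with $N=2^m$. ∎

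**Remark 5.5.** The forms obtained here need not satisfy the linear independence kink qualification (LIKQ) of [9, 10]. This cannot be avoided. Under LIKQ at most $n$ switching variables vanish at a point, so there are locally at most $2^n$ pieces. A planar piecewise linear function with five distinct gradients around a vertex has no such form.

### 5.3 Failure at Second Order

**Theorem 5.6.** *For every integer $d\ge2$ there is a selection of two $C^d$ functions on $\mathbb R^2$ that is not in $C^d_{\rm abs}$, even locally.*

*Proof.* Choose $a\in C^d(\mathbb R)$ with $1\le a''\le2$ and with $a^{(d)}$ nowhere differentiable. Its convex conjugate $a^*$ is $C^d$, since $(a^*)'=(a')^{-1}$. The function
$$\gamma(x,y)=a(x)+a^*(y)-xy$$
is $C^d$, vanishes on the curve $y=a'(x)$, and has $\partial_{yy}\gamma>0$. Let $\varphi=\gamma$ above this curve and $\varphi=0$ elsewhere.

Call a continuous function *balanced* on an open arc of the curve if, near the arc, it equals $\zeta+e$, where $\zeta\in C^d$, $e=0$ on the arc, and at each point of the arc
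$$e(x,a'(x)+t)=b(x)t^2+o(t^2)\quad\text{as }t\to0\text{ from both sides}.$$
By Taylor's formula, a $C^d$ function of balanced functions is balanced.

If $z=\zeta+e$ is balanced, then $|z|$ is balanced on a subarc. This is clear if $z$ is nonzero somewhere on the arc. Otherwise $\zeta$ vanishes on the arc. Then $\partial_y\zeta$ vanishes there too, because the implicit function theorem would otherwise make $a'$ of class $C^d$ on an interval. Hence $z=\tilde b(x)t^2+o(t^2)$, and $|z|=|\tilde b(x)|t^2+o(t^2)$ is balanced with smooth part $0$.

By induction over the switching variables, every $C^d_{\rm abs}$ function near a point of the curve is balanced on some arc. It then has a two-sided second-order expansion in $t$. But $\varphi(x,a'(x)+t)$ vanishes for $t<0$ and is asymptotic to a positive multiple of $t^2$ for $t>0$. ∎

**Remark 5.7.** Even polynomial pieces do not guarantee a $C^2$ form. Lai, Lim and Ren construct a continuous piecewise quadratic function on $\mathbb R^{30}$, positively homogeneous of degree two, whose sign is not determined by the signs of finitely many polynomials of degree at most two [14, Propositions 3 and 6]. The scaling argument of [14, Lemma 4] uses only second-order Taylor expansions. It therefore shows that this function is not a finite max–min of $C^2$ functions near $0$.

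Every $C^2_{\rm abs}$ function is locally such a max–min. Indeed, in the notation of (8), forward substitution gives
$$|\varphi-\varphi_\sigma|\le\kappa\max(0,-\sigma_1z_1^\sigma,\dots,-\sigma_sz_s^\sigma)$$
locally, for some $\kappa$. The right side vanishes when $\sigma$ agrees with the signs of $z(x)$. Thus
$$\varphi=\max_\sigma\min\big(\varphi_\sigma,\ \varphi_\sigma+\kappa\sigma_1z_1^\sigma,\ \dots,\ \varphi_\sigma+\kappa\sigma_sz_s^\sigma\big).$$
The function of [14] consequently has no $C^2$ abs-normal form, although it has a $C^{1,1}_{\rm loc}$ form by Theorem 5.1.

## 6 Conclusions and Outlook

The $C^1$ abs-normal form describes exactly the $PC^1$ functions with a bounded local number of pieces. Their nonsmoothness can be confined to a signed sum of maxima of $n+1$ smooth functions, so nonlinear pieces require no more switching depth than linear ones. The first order setting of abs-normal NLPs and their counterpart MPCCs thus covers all $PC^1$ programs locally. At second order, abs-normal functions form a strictly smaller class than piecewise smooth ones.

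Our representation is an existence result, and the number of summands produced by the proof is large. It remains open how small this number can be, and whether the switching depth within $C^d_{\rm abs}$ can be bounded by the dimension when $d\ge2$.
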